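# THE PRIORS BEHIND CERTAIN CONDITIONALLY IDENTICALLY DISTRIBUTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequence $(X_n)$ with predictive distributions $\sigma_n=Q_n\sigma_{n-1}+(1-Q_n)\delta_{X_n}$, where $Q_n\in[0,1]$ is a function of $X_1,\ldots,X_{n-1}$. The $\sigma_n$ converge to a random probability measure $\mu$, whose law plays the role of a prior. We ask whether this prior determines the weights $Q_n$, and which priors can occur. If the weights are non-random, $\sigma_0$ is not concentrated on a finite set and $\mu$ is not a.s. a point mass, the prior determines the weights different from 1, together with their order. If $\sigma_0$ is nonatomic, random weights generate exactly every homogeneous normalized completely random measure whose Laplace exponent is a conformal slit map. The weights are read off from Loewner's equation. Still for nonatomic $\sigma_0$, we characterize the exponents whose normalized measures can be approximated for every value of the mass parameter. All generalized gamma convolutions qualify, and no Lévy measure with bounded support does.

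*2020 Mathematics Subject Classification.* 60G25, 60G57, 62F15, 60J80.

*Key words and phrases.* Bayesian nonparametrics, Completely random measure, Conditional identity in distribution, Loewner equation, Pólya urn, Predictive distribution.

## 1. Introduction

In what follows, $(S,d)$ is a Borel subset of a Polish space and $\mathcal P$ is the set of Borel probability measures on $S$, with the weak topology. We write $p(f)=\int f\,dp$ and $\mathcal F_n=\sigma(X_1,\ldots,X_n)$.

Take $\sigma_0\in\mathcal P$, a number $q_0\in[0,1]$ and measurable maps $q_n:S^n\to[0,1]$. They define a sequence $(X_n)$ through $P(X_{n+1}\in\cdot\mid\mathcal F_n)=\sigma_n$, where

$$\sigma_n=Q_n\,\sigma_{n-1}+(1-Q_n)\,\delta_{X_n},\qquad Q_n=q_{n-1}(X_1,\ldots,X_{n-1}).\tag{1}$$

This strategy is due to Berti, Dreassi, Pratelli and Rigo [5], who studied its asymptotics in [6]; see [1] and [3] for related models. The sequence $(X_n)$ is conditionally identically distributed (c.i.d.). Hence, by [4], there is a random probability measure $\mu$ such that

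$$\sigma_n(f)\xrightarrow{a.s.}\mu(f)\qquad\text{for each bounded measurable }f.$$

Moreover, $(X_n)$ is asymptotically exchangeable with directing measure $\mu$. We call the law of $\mu$ the *prior* of the strategy.

### 1.1. From the strategy to the prior

The appeal of (1) is that no prior has to be specified. Yet a prior is implicitly chosen; see [11]. Two questions then arise.

(i) Can different weights lead to the same prior?

(ii) Which priors are within reach of (1)?

The best known case is $1-Q_n=1/(\theta+n)$, which gives the Dirichlet process [9]. Urn characterizations of this case, such as those in [13] and [20], assume that $(X_n)$ is exchangeable. They do not say what follows from the law of $\mu$ alone. For non-random weights, Pemantle [17] found when $\mu$ degenerates.

As to (ii), the closest work is on coagulation. Read backward in time, a step of (1) merges a random proportion $1-Q_n$ of the atoms of $\mu$. This is the operator of [7] and [10]. Iterating [10, Theorem 3.1] leads to the Pitman–Yor prior from independent beta weights, and related chains for other priors built on stable laws appear in [14]. We know of no construction covering general classes of Lévy measures, and of no obstruction valid for all data-dependent weights.

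### 1.2. Main results

Our answer to (i) is the following.

- Suppose $\sigma_0$ is not concentrated on a finite set and $\mu$ is not a.s. a point mass. Among non-random weights, the prior determines the ordered list of the $Q_n\ne1$ (Theorem 2). In particular, up to idle steps, only the Blackwell–MacQueen weights give a Dirichlet process.

For (ii), fix a nonatomic $\sigma_0$. Let $\mathcal R$ be the set of priors obtained as the $q_n$ vary, and $\overline{\mathcal R}$ its weak closure. By an *exponent* we mean a function

$$\psi(\lambda)=\int_0^\infty(1-e^{-\lambda x})\,\rho(dx),\qquad\text{where }\int(1\wedge x)\,\rho(dx)<\infty\ \text{ and }\ \rho(0,\infty)=\infty.$$

For $\theta>0$, let $\Gamma$ be the completely random measure such that

$$E\,e^{-\Gamma(f)}=e^{-\theta\,\sigma_0(\psi\circ f)}\qquad\text{for bounded measurable }f\ge0.\tag{2}$$

Its total mass $T=\Gamma(S)$ lies in $(0,\infty)$ a.s. We denote by $\Pi(\theta,\psi)$ the law of $\Gamma/T$. These are the homogeneous normalized random measures of [19].

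- If $\psi$ is a slit map of the upper half-plane, in the sense of Subsection 2.3, then $\Pi(\theta,\psi)\in\mathcal R$ for all $\theta$ (Theorem 3). This covers generalized gamma convolutions with a regular Thorin density (Corollary 4).
- $\Pi(\theta,\psi)\in\overline{\mathcal R}$ for all $\theta$ if and only if $\psi$ is a limit of compositions of dilations and Yule maps, defined in Subsection 2.2. Otherwise, $\Pi(\theta,\psi)\notin\overline{\mathcal R}$ for all large $\theta$, however the weights use the data (Theorem 7).
- Every generalized gamma convolution passes this test. Every $\rho$ with bounded support, such as that of the beta process, fails it (Corollary 8).

Some ingredients are borrowed. The embedding of urns in branching processes goes back to [2]. The link between inhomogeneous branching and Loewner theory, first used by Goryainov, is developed for continuous states in [12]. The embedding problem for discrete branching processes is treated in [15]. Lemma 5 is in the spirit of the branching limits for flows of bridges in [8], but it allows the weights to depend on the data.

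## 2. Preliminaries

### 2.1. Exogenous weights and urns

Call the weights *exogenous* if the whole sequence $(Q_n)$ is drawn first and (1) is then run conditionally on it. When $\sigma_0$ is nonatomic, the resulting prior belongs to $\mathcal R$. Indeed, let $q_0=1$, so that $\sigma_1=\sigma_0$, and let $(Q_2,Q_3,\ldots)$ be a function of $X_1$ having the required law.

Our exogenous weights come from a branching process. Fix $\theta>0$, $\tau\in(0,\infty]$ and a measurable family $(\nu_t:0\le t<\tau)$ of measures on $(0,\infty)$ such that $\int(1+w)\,\nu_t(dw)$ is locally bounded in $t$. Let $W_0=\theta$, and let $W$ jump by $w$ at rate $W_{t-}\,\nu_t(dw)$. The process $W$ does not explode, and

$$W_t\,\exp\Big\{-\int_0^t\!\!\int w\,\nu_s(dw)\,ds\Big\}\quad\text{is a martingale.}\tag{3}$$

Let $w_1,w_2,\ldots$ be its jumps, completed by zeros if they are finitely many, and let $N_t$ be the number of jumps up to time $t$. Given $W$, run (1) with

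$$Q_n=\frac{\theta+w_1+\cdots+w_{n-1}}{\theta+w_1+\cdots+w_n},\tag{4}$$

and set

$$\eta_t=W_t\,\sigma_{N_t}=\theta\sigma_0+\sum_{n\le N_t}w_n\,\delta_{X_n}.$$

**Lemma 1.** *Let $\phi_t(\lambda)\geq0$ be continuous on $[0,\tau)\times[0,\infty)$ and satisfy, in integral form,*

$$\partial_t\phi_t=-\int(1-e^{-w\phi_t})\,\nu_t(dw).$$

*Then $E\,e^{-\eta_t(\phi_t\circ f)}=e^{-\theta\sigma_0(\phi_0\circ f)}$ for all $t<\tau$ and all bounded measurable $f\ge0$.*

*Proof.* In its own filtration, $\eta$ jumps by $w\delta_x$ at rate $\eta_{t-}(dx)\,\nu_t(dw)$. So the drift of $Z_t=e^{-\eta_t(\phi_t\circ f)}$ is

$$-Z_t\int\Big\{\partial_t\phi_t(f(x))+\int\big(1-e^{-w\phi_t(f(x))}\big)\,\nu_t(dw)\Big\}\,\eta_t(dx)=0.$$

Being a bounded local martingale, $Z$ has constant mean. □

### 2.2. Yule maps

For $w>0$ and $t\ge0$, the *Yule map*

$$y_{w,t}(\lambda)=\frac1w\log\big\{1+e^{wt}(e^{w\lambda}-1)\big\},\qquad\lambda\ge0,$$

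is the solution at time $t$ of $\dot y=1-e^{-wy}$ started at $\lambda$. Let $y_{0,t}$ be the identity. We denote by $\mathcal Y$ the set of finite compositions of Yule maps and dilations $\lambda\mapsto c\lambda$, $c>0$. Note that

$$c\,y_{w,t}(\lambda)=y_{w/c,\,ct}(c\lambda),\qquad y_{w,t}'(\lambda)=\big\{1-(1-e^{-wt})e^{-w\lambda}\big\}^{-1}.\tag{5}$$

Thus, each member of $\mathcal Y$ is a Bernstein function and an increasing bijection of $[0,\infty)$. The standard facts on Bernstein and completely monotone functions used below are in [21].

### 2.3. Two tools from complex analysis

The first tool is a special case of Carlson's theorem [22, Section 5.8]. A holomorphic function of polynomial growth on $\{\operatorname{Re}\kappa\ge1\}$ that vanishes at the positive integers is identically zero.

The second is Loewner's theorem [16, Section 4.1]. Let $\mathbb H$ be the open upper half-plane and $\gamma:[0,\infty)\to\overline{\mathbb H}$ a continuous injective curve, with $\gamma(0)$ real and $\gamma(s)\in\mathbb H$ for $s>0$. Then there are an increasing homeomorphism $s:[0,\tau)\to[0,\infty)$ and a continuous real function $\zeta$ such that

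$$\partial_tg_t(z)=\frac2{g_t(z)-\zeta_t},\qquad g_0(z)=z.\tag{6}$$

Here, $g_t$ is the conformal map of $\mathbb H\setminus\gamma(0,s(t)]$ onto $\mathbb H$ with $g_t(z)-z\to0$ at infinity. It extends analytically across $(\gamma(0),\infty)$. On this half-line it is increasing, exceeds $\zeta_t$ and satisfies (6).

Say that an exponent $\psi$ is a *slit map* if it extends to a continuous injective function on $\overline{\mathbb H}$ which is holomorphic on $\mathbb H$, is real on $[-b,\infty)$ for some $b\ge0$, and has positive imaginary part at all other points of $\overline{\mathbb H}$.

## 3. Results

We start with non-random weights and write $a_n=1-Q_n$. A step with $a_n=0$ leaves $\sigma_n$ unchanged, so we delete it. A non-random strategy is then a finite or infinite list $a=(a_1,a_2,\ldots)$ in $(0,1]$. If $\sigma_0(B)=z$, equation (1) gives

$$E\big\{\mu(B)(1-\mu(B))\big\}=z(1-z)\prod_n(1-a_n^2).\tag{7}$$

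When the product vanishes, $\mu$ is a point mass at a location with law $\sigma_0$. Apart from this case, the prior retains the whole list.

**Theorem 2.** *Suppose $\sigma_0$ is not concentrated on a finite set. If two non-random lists $a$ and $b$ have the same prior, and $\prod_n(1-a_n^2)>0$, then $a=b$.*

*Proof.* By (7), both lists are square summable and take values in $(0,1)$. The idea is to continue the moments of $\mu$ analytically to a negative order, where the first weight can be detected.

*Step 1: the moments.* For $\alpha\in(0,1)$ and $q=1-\alpha$, define

$$D_\alpha L(\lambda)=L(q\lambda)+(e^{\alpha\lambda}-1)\,L'(q\lambda).$$

By (1), the functions $L_n(\lambda)=E\,e^{\lambda\sigma_n(B)}$ satisfy $L_n=D_{a_n}L_{n-1}$. For $\kappa\in\mathbb C$, the operator $D_\alpha$ also acts on the space $V_\kappa$ of formal series $\sum_{j\ge0}c_j\lambda^{\kappa+j}$. The action is triangular:

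$$D_\alpha\lambda^\kappa=d_\alpha(\kappa)\,\lambda^\kappa+\sum_{l\ge1}e_\alpha(\kappa,l)\,\lambda^{\kappa+l},$$

where

$$d_\alpha(\kappa)=q^{\kappa-1}\{1+(\kappa-1)\alpha\},\qquad e_\alpha(\kappa,l)=\frac{\kappa\,q^{\kappa-1}\alpha^{l+1}}{(l+1)!}.$$

On any finite number of leading coefficients, $D_\alpha=I+O(\alpha^2)$ as $\alpha\to0$, locally uniformly in $\kappa$. Hence $M^a=\lim_nD_{a_n}\cdots D_{a_1}$ exists coefficientwise, and

$$M^a\lambda^\kappa=\sum_{j\ge0}m(\kappa,j)\,\lambda^{\kappa+j}$$

with $m(\cdot,j)$ entire and $m(\kappa,0)=\prod_nd_{a_n}(\kappa)$. Since $L_0(\lambda)=e^{z\lambda}$ with $z=\sigma_0(B)$,

$$\frac{E\{\mu(B)^r\}}{r!}=\sum_{k=0}^rm(k,r-k)\,\frac{z^k}{k!}.$$

As $B$ varies, $z$ takes infinitely many values. So the prior determines $m(k,j)$ for all integers $k,j\ge0$.

*Step 2: continuation.* Let $\operatorname{Re}\kappa\ge1$. The series

$$\log m(\kappa,0)=\sum_n\big\{(\kappa-1)\log(1-a_n)+\log(1+(\kappa-1)a_n)\big\}$$

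is holomorphic, is $O(|\kappa|^2)$, and is real at the integers. By Carlson's theorem, the prior determines $m(\cdot,0)$.

Next, $|1+(\kappa-1)\alpha|\ge1$. Therefore, for $0\le i\le j$ and $l\geq1$,

$$\Big|\frac{d_\alpha(\kappa+i)}{d_\alpha(\kappa)}\Big|\le q^i(1+i\alpha)\le1,\qquad\Big|\frac{e_\alpha(\kappa+i,l)}{d_\alpha(\kappa)}\Big|\le(|\kappa|+j)\,\alpha^2.$$

Expand the product of triangular matrices. A term contributing to $m(\kappa,j)$ is specified by a composition of $j$ into at most $j$ parts and by the times at which the corresponding off-diagonal entries are used. Thus,

$$\Big|\frac{m(\kappa,j)}{m(\kappa,0)}\Big|\le2^j\Big\{1+(|\kappa|+j)\sum_na_n^2\Big\}^j.$$

Carlson's theorem applies again. Since the $m(\cdot,j)$ are entire, we obtain $M^a=M^b$ on $V_\kappa$ for every $\kappa\in\mathbb C$.

*Step 3: the first weight.* Suppose $a\ne b$. A common first factor is invertible on $V_\kappa$ for real $\kappa>1$. It can be cancelled there, and hence for all $\kappa$ by analyticity. So we may remove the common initial segment of $a$ and $b$. Neither remaining list is empty, because $m(2,0)=\prod_n(1-a_n^2)$. By symmetry, assume $b_1<a_1$.

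Let $w=b_1/(1-b_1)$ and

$$L(\lambda)=(1-e^{-w\lambda})^{-1/w},\qquad\lambda>0.$$

Near $0$, the function $L$ is given by a convergent series in $V_\kappa$, with $\kappa=1-1/b_1$. Since $L'/L=-1/(e^{w\lambda}-1)$, we have $D_{b_1}L=0$. Consequently, $M^aL=M^bL=0$.

Choose $N\geq1$ such that $a_n<b_1$ for $n>N$. For such $n$ and all $j\ge0$,

$$1+(\kappa+j-1)a_n\ge1-a_n/b_1>0.$$

So the product of the factors with $n>N$ has nonzero diagonal on $V_\kappa$ and is injective. It follows that

$$D_{a_N}\cdots D_{a_1}L=0,\tag{8}$$

first near $0$ and then, by analyticity, on $(0,\infty)$.

Now let $\lambda\to\infty$. The binomial series $L=1+w^{-1}e^{-w\lambda}+\cdots$ can be treated term by term, using

$$D_\alpha e^{z\lambda}=(1-z)\,e^{qz\lambda}+z\,e^{(qz+\alpha)\lambda}.$$

In particular, $D_\alpha1=1$. Since $a_1>b_1$, the number $z_1=a_1-(1-a_1)w$ is positive. It is the largest exponent in $D_{a_1}L$, and its coefficient is $-1$. Set $z_n=(1-a_n)z_{n-1}+a_n>0$. By induction,

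$$D_{a_N}\cdots D_{a_1}L(\lambda)\sim-z_1\cdots z_{N-1}\,e^{z_N\lambda}.$$

This contradicts (8). □

By [9], Theorem 2 implies that a non-random list has the Dirichlet prior with parameter $\theta\sigma_0$ only if $a_n=1/(\theta+n)$ for all $n$. Exchangeability is here a conclusion rather than a hypothesis. We do not know whether Theorem 2 extends to nondegenerate $\sigma_0$ with finite support.

From now on, $\sigma_0$ is nonatomic.

Uniqueness fails for random weights. The list $(2/3,1/4)$ gives two atoms of masses $1/2$ and $1/4$ with probability $1/3$, and one atom of mass $3/4$ otherwise. The same law is obtained by using the list $(1/2,1/2)$ with probability $2/3$ and the list $(3/4)$ with probability $1/3$.

Randomness also enlarges the range. For a non-random list, monotone convergence gives $m(k,0)^{1/k}\to\prod_n(1-a_n)$. For a Pitman–Yor prior with discount $\alpha\in(0,1)$, the coefficient $m(k,0)$ would be the probability of no ties among $k$ draws from $\mu$, whose $k$-th root tends to $\alpha$. This forces $\mu\ge\alpha\sigma_0$, which is impossible for a discrete $\mu$. Random weights, on the other hand, reach this prior and many more.

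**Theorem 3.** *If $\psi$ is a slit map, $\Pi(\theta,\psi)\in\mathcal R$ for each $\theta>0$. More generally, let $h\ge0$ be measurable with $E\,h(T)=1$. Then the law of $\Gamma/T$ under $h(T)\,dP$ is the prior of (1) for suitable exogenous weights.*

*Proof.* Assume first that $b>0$. By reflection, $\psi$ is analytic at $0$. The curve $\gamma(s)=\psi(-b-s)$ is as in Subsection 2.3, and $\gamma(0)<0$. With $g_t$ and $\zeta_t$ as in (6), define

$$\xi_t=g_t(0)-\zeta_t>0,\qquad\psi_t=g_t\circ\psi-g_t(0),\qquad\nu_t(dw)=2e^{-\xi_tw}\,dw.$$

Then $\psi_t\ge0$ on $[0,\infty)$, and (6) becomes

$$\partial_t\psi_t=\frac2{\psi_t+\xi_t}-\frac2{\xi_t}=-\int(1-e^{-w\psi_t})\,\nu_t(dw).$$

Use the weights (4) associated with $(\nu_t)$. By Lemma 1,

$$E\,e^{-\eta_t(\psi_t\circ f)}=e^{-\theta\sigma_0(\psi\circ f)}\qquad\text{for }t<\tau.\tag{9}$$

We claim that $\psi_t$ becomes linear as $t\uparrow\tau$. Let $r=b+s(t)$. By injectivity, $\psi(\mathbb H)$ does not meet $\gamma$, so $\psi_t$ maps $\mathbb H$ holomorphically into itself. If $z\to x\in(-r,\infty)$, then $\psi(z)$ tends to a finite boundary point of $\mathbb H\setminus\gamma(0,s(t)]$. Hence $\operatorname{Im}\psi_t(z)\to0$, and $\psi_t$ extends by reflection across $(-r,\infty)$.

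Since $\psi_t(0)=0$, the Nevanlinna representation gives

$$\psi_t(\lambda)=\lambda\Big\{\beta+\int_{[r,\infty)}\frac{\chi(du)}{1+\lambda/u}\Big\}$$

for some $\beta\ge0$ and some finite measure $\chi$. With $c_t=\psi_t'(0)$, it follows that

$$\frac{\lambda}{1+\lambda/r}\le\frac{\psi_t(\lambda)}{c_t}\le\lambda\qquad\text{for }\lambda\ge0.\tag{10}$$

As $t\uparrow\tau$, we have $r\to\infty$, which proves the claim.

Differentiating (6) in $z$ gives $\dot c_t=-2c_t/\xi_t^2$, while $\int w\,\nu_t(dw)=2/\xi_t^2$. By (3), $c_tW_t$ is a nonnegative martingale. Call $T'$ its limit. Since $\sigma_{N_t}(f)\to\mu(f)$ a.s., (10) yields

$$\eta_t(\psi_t\circ f)=c_tW_t\;\sigma_{N_t}\big(c_t^{-1}\psi_t\circ f\big)\xrightarrow{a.s.}T'\mu(f).$$

By (9) and bounded convergence, $T'\mu$ satisfies (2). Thus $(T',\mu)$ is distributed as $(T,\Gamma/T)$.

Finally, $T'$ is a function of $W$. Replacing $P$ by $h(T')\,dP$ changes the law of the weights, but not the conditional law of $(X_n)$ given $W$. This proves both assertions for $b>0$.

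If $b=0$, apply the result to $\psi(1+\cdot)-\psi(1)$, which is a slit map with $b=1$. The law of $\Gamma$ for $\psi$ has density $e^{T-\theta\psi(1)}$ with respect to the law of $\Gamma$ for this shifted exponent. So it suffices to use $h(T)\,e^{T-\theta\psi(1)}$ in place of $h(T)$. □

The reweighted laws in Theorem 3 are Poisson–Kingman priors [18]. For $b>0$ and $h=1$, the urn has a simple description: reinforcements are exponential, and their rate $\xi_t$ is the distance from $g_t(0)$ to the Loewner driving function. For the inverse Gaussian exponent $\sqrt{1+\lambda}-1$, the slit is vertical and $\xi_t=\sqrt{1+4t}$.

To obtain further examples, recall that $\psi$ is the exponent of a *generalized gamma convolution* if

$$\psi(\lambda)=\int_0^\infty\log(1+\lambda/u)\,U(du)\tag{11}$$

for a nonzero measure $U$, called the Thorin measure. Equivalently, $\rho(dx)=x^{-1}k(x)\,dx$ with $k$ completely monotone.

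**Corollary 4.** *Suppose that, for some $b\ge0$ and $p>1$, the measure $U$ has a density which vanishes on $(0,b)$, is a.e. positive on $(b,\infty)$, and is $p$-integrable on bounded intervals. Then $\psi$ is a slit map, so that $\Pi(\theta,\psi)\in\mathcal R$ for all $\theta$.*

*Proof.* By Hölder's inequality, (11) defines a continuous function on $\overline{\mathbb H}$. It is holomorphic with positive imaginary part on $\mathbb H$, and it is real and strictly increasing on $[-b,\infty)$. For $s>b$, the quantity $\operatorname{Im}\psi(-s)=\pi U(0,s)$ is positive and strictly increasing. So $\psi$ is injective on $\mathbb R$.

If $z_1\ne z_2$ are not both real, $\{\psi(z_1)-\psi(z_2)\}/(z_1-z_2)$ is the average of $\psi'(z)=\int(z+u)^{-1}U(du)$ along the segment joining them. This average has negative imaginary part, and hence is nonzero. □

For instance, Corollary 4 applies to any finite positive combination of generalized gamma exponents $(b_i+\lambda)^{\alpha_i}-b_i^{\alpha_i}$, with $b_i\ge0$ and $0<\alpha_i<1$.

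We now look for obstructions, and allow arbitrary $q_n$. For $p\in\mathcal P$, let

$$\Psi_p(\lambda)=\int\!\!\int_0^\lambda e^{-u\,p\{x\}}\,du\;p(dx).$$

This is the mean number of distinct values in a sample from $p$ of Poisson$(\lambda)$ size. It is an increasing 1-Lipschitz Bernstein function, and

$$\lambda\Psi_p'(\lambda)\le\Psi_p(\lambda),\qquad\lambda^2|\Psi_p''(\lambda)|\le2\Psi_p(\lambda).\tag{12}$$

The next lemma says that, whatever the strategy, $\Psi_{\sigma_N}$ is close to a member of $\mathcal Y$.

**Lemma 5.** *Suppose $Q_n>0$ for all $n$. Define $f_n(\lambda)=y_{r_n,1}(Q_n\lambda)$, where $r_n=(1-Q_n)/Q_n$, and let $F_n=f_1\circ\cdots\circ f_n$. There is a universal constant $C$ such that*

$$P\Big(\big|\Psi_{\sigma_N}\big(F_N^{-1}(v)\big)-v\big|>x\Big)\le\frac{Cv}{x^2}$$

*for all $N\geq1$, $v\ge9$ and $0<x\le v$.*

*Proof.* Let $\lambda_0=v$ and $\lambda_n=F_n^{-1}(v)$. Then $\lambda_n$ is $\mathcal F_{n-1}$-measurable and $\lambda_{n-1}=f_n(\lambda_n)$. At step $n$, write

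$$\ell=Q_n\lambda_n,\qquad w=(1-Q_n)\lambda_n,\qquad h=1-e^{-w},\qquad k=\lambda_{n-1}-\ell,\qquad\epsilon_n=h^2/\ell^2.$$

The differential equation for Yule maps gives

$$h\le k\le1-e^{-r_n(\ell+k)}\le\min\{1,\;h(1+k/\ell)\},$$

where the last bound uses concavity. If $\lambda_{n-1}\ge9$, then $\ell\ge8$, and so

$$k\le2h,\qquad0\le k-h\le2h^2/\ell,\qquad\lambda_n-\lambda_{n-1}=w-k\ge h^2/4.\tag{13}$$

Here we used $w\ge h+h^2/2$. By induction, (13) holds at every step.

On the interval $[\lambda_{n-1},\lambda_{n-1}+h^2/4]$ we have $u\le5\ell/4$. Thus $\epsilon_n\le7\int_{\lambda_{n-1}}^{\lambda_n}u^{-2}du$, and

$$\sum_n\epsilon_n\le7/v.\tag{14}$$

Define

$$A_n=\Psi_{\sigma_n}(\lambda_n),\qquad B_n=\lambda_n\Psi'_{\sigma_n}(\lambda_n).$$

Since $\sigma_0$ is nonatomic, $A_0=B_0=v$. Write $\Psi=\Psi_{\sigma_{n-1}}$. By (1), for every $\lambda$,

$$\Psi_{\sigma_n}(\lambda)=\Psi(Q_n\lambda)+\big(1-e^{-(1-Q_n)\lambda}\big)\,e^{-Q_n\lambda\,\sigma_{n-1}\{X_n\}}.$$

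The last exponential has conditional mean $\Psi'(Q_n\lambda)$. Hence

$$E(A_n\mid\mathcal F_{n-1})=\Psi(\ell)+h\Psi'(\ell),\qquad\operatorname{Var}(A_n\mid\mathcal F_{n-1})\le h^2\Psi'(\ell),$$

$$E(B_n\mid\mathcal F_{n-1})=(\ell+we^{-w})\Psi'(\ell)+\ell h\Psi''(\ell).$$

Also, $0\le B_n\le A_n\le A_{n-1}+1$, so these variables are bounded.

Since $A_{n-1}=\Psi(\ell+k)$, Taylor's formula together with (12) and (13) gives

$$\big|E(A_n\mid\mathcal F_{n-1})-A_{n-1}\big|\le(k-h)\Psi'(\ell)+\frac{k^2}2|\Psi''(\ell)|\le6\epsilon_nA_{n-1}.\tag{15}$$

By convexity of $\Psi'$, we have $B_{n-1}\ge(\ell+k)\{\Psi'(\ell)+k\Psi''(\ell)\}$. Moreover, $h-we^{-w}\ge h^2/2$. Therefore,

$$B_{n-1}-E(B_n\mid\mathcal F_{n-1})\ge(k-we^{-w})\Psi'(\ell)-\{\ell(k-h)+k^2\}|\Psi''(\ell)|\ge\frac{h^2}2\Psi'(\ell)-12\epsilon_nA_{n-1}.$$

It follows that

$$\operatorname{Var}(A_n\mid\mathcal F_{n-1})\le2\big\{B_{n-1}-E(B_n\mid\mathcal F_{n-1})\big\}+24\epsilon_nA_{n-1}.\tag{16}$$

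Let $J=N\wedge\inf\{n:A_n>2v\}$. By (14), $\sum_{n\le J}\epsilon_nA_{n-1}\le14$. Consider the Doob decomposition of $A_J-v$. Its predictable part is at most $84$ in absolute value, by (15). Its martingale part has second moment at most $2v+336$, by (16) and $B_J\geq0$. Hence $E(A_J-v)^2\le Cv$.

For $x\le v$, the inequality $|A_N-v|>x$ implies $|A_J-v|>x$. Chebyshev's inequality completes the proof. □

The map $p\mapsto\Psi_p$ is not weakly continuous, since distinct atoms may collide in the limit. Under (1), this does not happen.

**Lemma 6.** *For each $i$, let $p_i$ be distributed as $\sigma_{N_i}$ under some strategy (1) starting from $\sigma_0$. If $p_i\to p$ in distribution, then $\Psi_{p_i}\to\Psi_p$ in distribution in $C[0,\infty)$.*

*Proof.* For $\pi\in\mathcal P$, define $\Psi_\pi^\epsilon$ as $\Psi_\pi$, but with $\pi\{x\}$ replaced by $\int(1-d(x,y)/\epsilon)^+\pi(dy)$. Then $\Psi^\epsilon_\pi(\lambda)$ is weakly continuous in $\pi$. With $G_\epsilon=\{(x,y):0<d(x,y)<\epsilon\}$,

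$$0\le\Psi_\pi(\lambda)-\Psi_\pi^\epsilon(\lambda)\le\frac{\lambda^2}2\,(\pi\otimes\pi)(G_\epsilon),$$

and the right side vanishes as $\epsilon\to0$.

Since $G_\epsilon$ avoids the diagonal, (1) gives

$$E\big\{(\sigma_n\otimes\sigma_n)(G_\epsilon)\mid\mathcal F_{n-1}\big\}=\big\{1-(1-Q_n)^2\big\}\,(\sigma_{n-1}\otimes\sigma_{n-1})(G_\epsilon).$$

Thus $\sup_iE(p_i\otimes p_i)(G_\epsilon)\le(\sigma_0\otimes\sigma_0)(G_\epsilon)\to0$. This proves convergence of the finite-dimensional distributions. Tightness holds because each $\Psi_{p_i}$ is 1-Lipschitz and vanishes at $0$. □

**Theorem 7.** *For an exponent $\psi$, the following conditions are equivalent.*

**(a)** *$\Pi(\theta,\psi)\in\overline{\mathcal R}$ for every $\theta>0$.*

**(b)** *$\Pi(\theta,\psi)\in\overline{\mathcal R}$ for an unbounded set of values of $\theta$.*

**(c)** *$\psi$ is the pointwise limit of a sequence in $\mathcal Y$.*

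*When they hold, the approximating weights can be taken exogenous.*

*Proof.* Clearly, (a) implies (b).

*(b) implies (c).* Fix a finite set $D\subset(0,\infty)$ and $0<\delta<\frac13\min_D\psi$. By monotonicity and the continuity of $\psi$, it is enough to find a member of $\mathcal Y$ within $2\delta$ of $\psi$ on $D$.

Given $\theta$, let $O$ be the set of $G\in C[0,\infty)$ for which there is $c>0$ with

$$|G(cu)-\theta\psi(u)|<\delta\theta\qquad\text{for all }u\in D.\tag{17}$$

The set $O$ is open. If $J_1,J_2,\ldots$ are the masses of the atoms of $\Gamma$, then

$$\Psi_{\Gamma/T}(Tu)=\sum_i(1-e^{-uJ_i}).$$

This Poisson sum has mean $\theta\psi(u)$ and variance at most $\theta\psi(u)$. So $P(\Psi_{\Gamma/T}\in O)>1/2$ for all large $\theta$.

Take such a $\theta$ with $\Pi(\theta,\psi)\in\overline{\mathcal R}$. Since $\sigma_n\to\mu$ weakly a.s. under every strategy, $\Gamma/T$ is a limit in distribution of measures of the form $\sigma_N$. By Lemma 6, there are a strategy and an $N$ such that

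$$P(\Psi_{\sigma_N}\in O)>1/2.\tag{18}$$

We may assume that all weights are positive. Indeed, if $Q_n=0$ for some $n\le N$, then $\sigma_N$ is a.s. a point mass. In that case $\Psi_{\sigma_N}\le1$, which rules out (17) for large $\theta$. So (18) is preserved if all weights from the first zero onward are replaced by 1.

Apply Lemma 5 with $x=\delta\theta$ to the $2|D|$ numbers $v_\pm(u)=\theta\{\psi(u)\pm2\delta\}$. If $\theta$ is large enough, depending only on $\psi$, $D$ and $\delta$, then with probability greater than $1/2$,

$$\big|\Psi_{\sigma_N}\big(F_N^{-1}(v_\pm(u))\big)-v_\pm(u)\big|\le\delta\theta\qquad\text{for all }u\in D\text{ and both signs.}$$

Choose a sample point at which this holds and $\Psi_{\sigma_N}\in O$. With $c$ as in (17),

$$\Psi_{\sigma_N}\big(F_N^{-1}(v_-(u))\big)<\Psi_{\sigma_N}(cu)<\Psi_{\sigma_N}\big(F_N^{-1}(v_+(u))\big).$$

Hence $v_-(u)<F_N(cu)<v_+(u)$ for $u\in D$. The map $u\mapsto F_N(cu)/\theta$ belongs to $\mathcal Y$ and has the required property.

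*(c) implies (a).* By (5), each $F\in\mathcal Y$ can be written as

$$F(\lambda)=y_{u_1,t_1}\circ\cdots\circ y_{u_m,t_m}(c\lambda),\qquad u_1,\ldots,u_m>0.$$

Take consecutive time intervals of lengths $t_1,\ldots,t_m$. Let $\nu_t=\delta_{u_i}$ on the $i$-th interval and $\nu_t=0$ after $t^*=t_1+\cdots+t_m$.

The solution $\phi_t$ in Lemma 1 with $\phi_0=F$ undoes the Yule maps one at a time, so $\phi_{t^*}(\lambda)=c\lambda$. Therefore,

$$E\,e^{-c\,\eta_{t^*}(f)}=e^{-\theta\sigma_0(F\circ f)}.$$

Since $Q_n=1$ after the last jump, the normalization of $c\,\eta_{t^*}$ is the measure $\mu$ of an exogenous strategy.

Now let $F_i\in\mathcal Y$ converge pointwise to $\psi$. The corresponding Laplace functionals converge to (2). Since $T>0$ a.s., the vectors $(\mu(f_1),\ldots,\mu(f_r))$ converge in distribution to those of $\Gamma/T$, for all bounded continuous $f_1,\ldots,f_r$. Countably many such functions induce the topology of $\mathcal P$. Thus the priors converge to $\Pi(\theta,\psi)$. □

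So, for approximating a whole family $\{\Pi(\theta,\psi):\theta>0\}$, weights that depend on the data achieve nothing more than exogenous ones. We conclude with two tests that are easy to apply.

**Corollary 8.** *Conditions (a)–(c) hold for every generalized gamma convolution. Conversely, if they hold, the probability measure*

$$\frac{x\,e^{-ux}\,\rho(dx)}{\psi'(u)}\tag{19}$$

*is infinitely divisible for each $u>0$. In particular, if $\rho$ has bounded support, $\Pi(\theta,\psi)\notin\overline{\mathcal R}$ for all sufficiently large $\theta$.*

*Proof.* Given $U$ in (11), restrict it to $[1/i,i]$, convolve with the uniform law on $[0,\epsilon_i]$, and add the measure $\epsilon_ie^{-u}du$. The resulting exponents satisfy Corollary 4, and hence (c). They converge to $\psi$ if $\epsilon_i\to0$ fast enough. So $\psi$ satisfies (c) as well.

For the converse, let $H_F=-F''/F'$. By (5),

$$H_{y_{w,t}}(\lambda)=w\sum_{j\ge1}(1-e^{-wt})^je^{-jw\lambda},$$

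which is completely monotone. Also, $H_F=0$ for a dilation, and

$$H_{F\circ G}=(H_F\circ G)\,G'+H_G.$$

Since members of $\mathcal Y$ are Bernstein functions, $H_F$ is completely monotone for every $F\in\mathcal Y$.

Pointwise convergence of Bernstein functions entails convergence of all their derivatives on $(0,\infty)$. So, under (c), $H_\psi$ is completely monotone. This means that $-\log\{\psi'(u+\cdot)/\psi'(u)\}$ is a Bernstein function. As $\psi'(u+\cdot)/\psi'(u)$ is the Laplace transform of (19), that law is infinitely divisible.

Finally, (19) is nondegenerate because $\rho$ is infinite, and a nondegenerate infinitely divisible law has unbounded support. If $\rho$ has bounded support, (c) must therefore fail, and so does (b). □

Corollary 8 excludes, for large $\theta$, the normalized beta, stable-beta and truncated stable processes. Theorem 7 concerns the closure of $\mathcal R$ and whole families indexed by $\theta$. It does not decide which exponents satisfying (c) are attained exactly, nor what happens for small $\theta$ when (c) fails.
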